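\documentclass[9pt,twocolumn,letterpaper]{IEEEtran}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\POPS}{\mathrm{POPS}}
\newcommand{\grp}{\mathrm{group}}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{A Counting Proof for Randomized On-Line Permutation Routing in POPS Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mei and Rizzi's routing theorem states that, for $d=\Omega(g)$, a $\POPS(d,g)$ network routes every permutation online in $5c\lceil d/g\rceil+o(d/g)+O(\log\log g)$ slots with high probability, where $5c=5\exp(1+e^{-1})\approx 19.635$. We give a short, self-contained proof that uses only Markov's inequality and the union bound. One counting lemma takes the place of all the martingale, occupancy, and Chernoff estimates. Under the same assumption on $d$, the proof gives the slightly better bound $19.6\,d/g+O(\log\log g)$, with probability at least $1-1/g$ for large $g$. For $d=g$ we analyze the original algorithm. For other values of $d$ we use a variant, which also avoids a conflict that can occur in the last hop when $d>g$.
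\end{abstract}

\section{Introduction}

A passive optical coupler lets many processors share one fast channel, provided that they do not transmit at the same time. The Partitioned Optical Passive Stars network $\POPS(d,g)$~\cite{clmtg} is built from $g^2$ such devices. Its processors are numbered $0,\dotsc,dg-1$, and processor~$i$ lies in group $\grp(i)=\lfloor i/d\rfloor$. A coupler $c(b,a)$ leads from each group~$a$ to each group~$b$. In one \emph{slot}, a processor may send one message to any set of couplers leaving its group, and may listen to one coupler entering its group. A coupler passes a message to its listeners if it has exactly one sender, and passes nothing otherwise.

In \emph{permutation routing}, processor~$i$ starts with a packet~$p_i$ addressed to processor~$\pi(i)$, where $\pi$ is a permutation. If everybody knows $\pi$, then $2\lceil d/g\rceil$ slots suffice~\cite{mr03}. We study the \emph{online} problem, in which processor~$i$ knows only $\pi(i)$. Datta and Soundaralakshmi~\cite{ds} solved it deterministically in $O(\frac dg\log g\log\log g)$ slots, and Rajasekaran and Davila~\cite{rd} with randomization in $O(\frac dg+\log g)$ slots. The main theorem of Mei and Rizzi~\cite{mr05}, under their standing assumption that $g$ grows and $d=\Omega(g)$, is that
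\begin{equation}
\label{eq:mr}
5c\lceil d/g\rceil+o(d/g)+O(\log\log g)
\end{equation}
slots suffice with high probability, where $c=\exp(1+e^{-1})$. Their paper also contains a deterministic algorithm and several lower bounds, which we do not revisit.

The proof in~\cite{mr05} views the packets as the edges of a graph that is repeatedly colored at random. It counts the survivors of each of two hops on each side of the graph, and applies Azuma's inequality to all four counts. Along the way it needs an occupancy tail bound and a monotonicity claim whose proof is omitted. The case $d>g$ adds Chernoff bounds and a second pass through the analysis.

Our contribution is a proof of~\eqref{eq:mr} that rests on one elementary estimate, Lemma~\ref{lem:round}. We count sequences of failed edges that have \emph{distinct colors}. The color classes of such edges can be revealed one after the other, so the probability that they all fail is bounded by a product. The lemma does not distinguish between the two hops or the two sides of the graph, and parallel edges need no special care. The same lemma gives both the $\log\log g$ term and the coefficient of $d/g$.

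For $d>g$ we modify the algorithm. The proof in~\cite{mr05} that the last hop is conflict-free uses the fact that two processors of one group are never congruent modulo~$g$, and this is false when $d>g$. We therefore run the last hop on a fixed timetable, and recover the cost by combining acknowledgments. A message still carries at most one packet. A processor still stores a constant number of packets, though the constant is larger than the three of~\cite{mr05}.

Several ingredients come from earlier work. The three-hop route, the graph of conflicts, and the plan of Lemma~\ref{lem:loglog} are those of~\cite{mr05}, and random intermediate stops go back to Valiant and Brebner~\cite{vb}. The closest precedent for Lemma~\ref{lem:round} is due to Panconesi and Srinivasan~\cite{ps}. They analyze a different edge coloring procedure, also with shrinking palettes, by bounding the probability that a small set of edges at a node all fail. Applying Markov's inequality to a count of small subsets is the method of Schmidt, Siegel, and Srinivasan~\cite{sss}. Random colorings are also commonly analyzed with the inequalities of Azuma and Talagrand~\cite{mrbook}. Doubly logarithmic bounds were known before~\cite{mr05} for routing in other optical models~\cite{gjlr} and for distributed edge coloring of graphs of large degree~\cite{gp}. No result of these works is assumed below.

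\section{A Randomized Algorithm}

Apart from the union bound, our only tool is the following.

\begin{fact}[Markov's Inequality]
If $W$ is a nonnegative random variable and $t>0$, then $\Pr[W\ge t]\le \E[W]/t$.
\end{fact}

\emph{With high probability} means with probability at least $1-1/g$ for all sufficiently large $g$, uniformly in $d$ and $\pi$. Logarithms are to base~$2$.

\subsection{The Routing Step}

Fix a constant integer $k\ge1$, the number of \emph{lanes}, and suppose that $d\ge kg$. Lanes serve only to lower the coefficient of $d/g$, so the reader may take $k=1$ at first. To packet~$p_i$, with destination $j=\pi(i)$, we attach the numbers
\begin{align*}
a&=\grp(i), & u&=i\bmod k,\\
b&=j\bmod g, & v&=\lfloor j/g\rfloor\bmod k.
\end{align*}
The packet will travel from group~$a$ to an \emph{intermediate group}~$r$, then to group~$b$, and then to processor~$j$.

The \emph{graph of conflicts} is a bipartite multigraph with $kg$ nodes on each side. Every packet still held by its source is an edge from the left node $(a,u)$ to the right node $(b,v)$. Two edges are \emph{adjacent} if they share a node. A left node fixes $i$ modulo $k$ among $d$ consecutive integers, and a right node fixes $j$ modulo $kg$ among $dg$ consecutive integers. Hence all degrees are at most $\lceil d/k\rceil$.

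Let $h=\lfloor d/g\rfloor$. The algorithm runs in \emph{steps} $s=0,1,\dotsc$, which use the following processors as \emph{relays} and \emph{keepers}, respectively:
\begin{align*}
R(r,a,u)&=rd+ug+a &&\text{(in group $r$)},\\
K(b,r)&=bd+(s\bmod h)g+r &&\text{(in group $b$)}.
\end{align*}
Some of the packets take part in the step, each with its own intermediate group~$r$. The step has four parts, and the slots of each part are numbered from~$0$.
\begin{enumerate}
\item ($k$ slots.) Each participating source sends a copy of its packet on $c(r,a)$ in slot~$u$. Relay $R(r,a,u)$ listens to this coupler in this slot.
\item ($k$ slots.) A relay that got a copy sends it on $c(b,r)$ in slot~$v$. Keeper $K(b,r)$ listens to this coupler throughout and stores what it receives.
\item (One slot.) Keeper $K(b,r)$ sends $k$ bits on $c(r,b)$, telling in which slots of part~2 it received a copy. The relays that used $c(b,r)$ listen.
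\item ($k$ slots.) If its copy was stored, relay $R(r,a,u)$ sends an acknowledgment on $c(a,r)$ in slot~$u$. Each participating source listens to its own $c(a,r)$ in its own slot~$u$, and deletes its packet if it hears one. The relays discard their copies.
\end{enumerate}

After every $h$ steps, and after the last step, the keepers are emptied by a \emph{delivery}. It lasts $H$ slots, where $H$ is the least multiple of $k$ with $gH\ge d$. The packet addressed to~$j$ is sent on $c(\grp(j),j\bmod g)$ in slot $\lfloor j/g\rfloor\bmod H$. Processor~$j$ listens to that coupler in that slot.

\begin{proposition}
\label{pro:step}
Let $d\ge kg$.
\begin{enumerate}
\item[(i)] A participating packet is stored by a keeper if no adjacent participant has the same intermediate group. Its source deletes it if and only if it is stored.
\item[(ii)] Every stored packet reaches its destination in the next delivery.
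\item[(iii)] A run of $S$ steps takes at most $(3k+3)S+d/g+k$ slots, deliveries included.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Copies that collide in part~1 agree in $(a,u)$ and $r$, and copies that collide in part~2 agree in $(b,v)$ and $r$. In each slot of parts~3 and~4, a coupler has only one possible sender. A reception in part~1 or~2 means that exactly one processor used that coupler in that slot. So the report of a stored copy is acted on by its own relay and source, and by no others.

(ii) A processor is a keeper in at most one step between deliveries, so its stored packets have distinct values of $v$. Since $k$ divides $H$, it sends them in distinct slots. If two packets use the same coupler in the same slot, their destinations lie in one group and are congruent modulo $gH\ge d$. The destinations then coincide, which is impossible because each packet is stored only once.

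(iii) We have $H\le h+k\le 2h$. The steps take $(3k+1)S$ slots, and the deliveries take $H\lceil S/h\rceil\le 2S+h+k$.
\end{proof}

It remains to say who takes part in each step. Let $q$ be a multiple of~$g$. A \emph{round with $q$ colors} consists of $q/g$ steps, and a \emph{color} is a pair formed by one of these steps and an intermediate group. Every remaining edge picks a color uniformly and independently. Its packet takes part in that step only, with that intermediate group.

An edge \emph{fails} if an adjacent edge picks the same color. By Proposition~\ref{pro:step}, \emph{only failed edges can remain after the round}. This is all that the probabilistic analysis needs to know about the network.

\subsection{The Case $d=g$}

Here we take $k=1$ and use $g$ colors in every round. Then $h=H=1$, and a round with its delivery is the five-slot step of Mei and Rizzi. The next two lemmas hold for every constant $k$ and every $d\ge kg$, and will be used again in the general case.

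\begin{lemma}
\label{lem:round}
Let $q$ be sufficiently large, let all degrees be at most $\Delta$, where $q^{3/4}\le\Delta\le q$, and put $\rho=1-e^{-2\Delta/q}$. In a round with $q$ colors, the probability that more than $1.05\rho\Delta$ edges fail at a given node $z$ is at most $q^{-3}$.
\end{lemma}

\begin{proof}
Let $m=\lceil q^{1/5}\rceil$. A \emph{witness} is a sequence of $m$ failed edges at $z$ whose colors are all different.

Fix distinct edges $f_1,\dotsc,f_m$ at $z$, and condition on their having given distinct colors $\gamma_1,\dotsc,\gamma_m$. For $t=1,\dotsc,m$ in turn, reveal which other edges of the graph have color $\gamma_t$. This decides whether $f_t$ fails. Just before stage~$t$, the only edge known to have color $\gamma_t$ is $f_t$, and the unknown colors are independent and uniform over the $q-t+1$ colors other than $\gamma_1,\dotsc,\gamma_{t-1}$. Fewer than $2\Delta$ edges are adjacent to $f_t$. So, whatever happened at the earlier stages, $f_t$ fails with probability at most
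\begin{align*}
1-\Bigl(1-\frac1{q-m+1}\Bigr)^{2\Delta}
&\le 1-e^{-2\Delta/(q-m)}\\
&\le\frac{q}{q-m}\,\rho\le 1.01\rho .
\end{align*}
Here we used $1-\frac1{y+1}\ge e^{-1/y}$ and the concavity of $1-e^{-x}$. There are at most $\Delta^m$ sequences, so the expected number of witnesses is at most $(1.01\rho\Delta)^m$.

Now suppose that more than $1.05\rho\Delta$ edges fail at $z$, and that no color appears on more than $m$ edges at $z$. Since $1-e^{-2x}\ge x/2$ on $[0,1]$, we have $\rho\Delta\ge\Delta^2/(2q)\ge\sqrt q/2\ge100m^2$ for large $q$. Build a witness one edge at a time. Each choice rules out at most $m$ edges, so there are at least
\[
(1.05\rho\Delta-m^2)^m\ge(1.04\rho\Delta)^m
\]
witnesses. By Markov's inequality, this has probability at most $(101/104)^m$.

Finally, some $m+1$ edges at $z$ share a color with probability at most $\binom{q}{m+1}q^{-m}\le q/m!$. For large $q$, the sum $(101/104)^m+q/m!$ is below $q^{-3}$.
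\end{proof}

\begin{lemma}
\label{lem:loglog}
If all degrees are at most $g$, then $35+\lceil\log\log g\rceil$ rounds with $g$ colors remove every edge, except with probability $o(1/g)$.
\end{lemma}

\begin{proof}
Let $\lambda_0=1$ and $\lambda_{t+1}=\min\{0.91\lambda_t,\,3\lambda_t^2\}$. For $0\le\lambda\le1$,
\[
1.05(1-e^{-2\lambda})\le\min\{0.91,\,3\lambda\}.
\]
Apply Lemma~\ref{lem:round} to each of the $2kg$ nodes. As long as $\lambda_t\ge g^{-1/4}$, a round lowers the degree bound from $\lambda_tg$ to $\lambda_{t+1}g$, except with probability $O(g^{-2})$. We have $\lambda_{20}\le0.91^{20}<1/6$ and $3\lambda_{t+1}\le(3\lambda_t)^2$, so $3\lambda_{20+t}\le2^{-2^t}$. Thus all degrees drop to at most $g^{3/4}$ within $20+\lceil\log\log g\rceil$ rounds, except with probability $O(g^{-2}\log\log g)$.

At that point $O(g^{7/4})$ edges are left. In every later round, each of them fails with probability at most $2g^{-1/4}$, regardless of the past. The probability that some edge outlasts $15$ more rounds is $O(g^{7/4-15/4})=O(g^{-2})$.
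\end{proof}

Together with Proposition~\ref{pro:step}, this settles the case $d=g$.

\begin{theorem}
On $\POPS(g,g)$, for every permutation, the algorithm of Mei and Rizzi delivers all packets within $5\log\log g+O(1)$ slots with high probability.
\end{theorem}

\subsection{The General Case}

While the degree bound exceeds $g$, we use about twice that many colors. Each such round lowers the bound by a third.

\begin{lemma}
\label{lem:dense}
Let all degrees be at most $D$, where $D\ge g$. There is a sequence of rounds, depending only on $D$ and $g$, that removes every edge with high probability and consists of at most
\[
6D/g+O\bigl(\log(D/g)+\log\log g\bigr)
\]
steps.
\end{lemma}

\begin{proof}
Let $\Delta_t=(2/3)^tD$. For each $t\ge0$ with $\Delta_t>g$, run a round with $q_t=g\lceil2\Delta_t/g\rceil$ colors. Since $2\Delta_t\le q_t\le3\Delta_t$, Lemma~\ref{lem:round} applies when $g$ is large, and
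\[
1.05\rho\le1.05(1-e^{-1})<2/3 .
\]
So the round lowers the degree bound from $\Delta_t$ to $\Delta_{t+1}$, except with probability at most $2kg\Delta_t^{-3}$. These probabilities form a geometric series with sum $O(g^{-2})$, however large $D$ is.

There are $O(1+\log(D/g))$ such rounds, and round~$t$ has at most $2\Delta_t/g+1$ steps, where $\sum_t2\Delta_t/g\le6D/g$. Afterwards all degrees are at most $g$, and we finish by Lemma~\ref{lem:loglog}.
\end{proof}

\begin{theorem}
\label{thm:main}
Fix $\varepsilon>0$ and let $d\ge\varepsilon g$. There is an online algorithm for $\POPS(d,g)$ that, for every permutation, delivers all packets within
\[
19.6\,d/g+O(\log\log g)
\]
slots with high probability. The implied constant depends only on~$\varepsilon$.
\end{theorem}

\begin{proof}
Suppose that $d\ge kg$. By Lemma~\ref{lem:dense} with $D=\lceil d/k\rceil$ and by Proposition~\ref{pro:step}, with high probability all packets arrive within
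\[
\Bigl(\frac{6(3k+3)}{k}+1\Bigr)\frac dg+O\Bigl(\log\frac dg+\log\log g\Bigr)
\]
slots. If $d\ge36g$, take $k=36$. The coefficient of $d/g$ is then $19.5$, and the term $O(\log(d/g))$ is at most $0.1\,d/g+O(1)$. If $g\le d<36g$, take $k=1$, and the whole bound is $O(\log\log g)$.

If $\varepsilon g\le d<g$, let $\ell=\lceil g/d\rceil=O(1)$, so that $g\le\ell d<2g$. We simulate the algorithm for $\POPS(\ell d,g)$. Processor~$i$ hosts the virtual processors $\ell i+x$, $0\le x<\ell$, which have the same group number as $i$. We route $\ell i+x\mapsto\ell\pi(i)+x$, with dummy packets for $x>0$.

In a virtual slot, each guest sends on at most one coupler. We replace that slot by $\ell^2$ real slots, indexed by the pairs $(x,y)$. In slot $(x,y)$, a host listens on behalf of its guest~$y$, and sends on every coupler that any of its guests uses. It sends the message of guest~$x$, labeled with the intended coupler, or a blank if that guest is silent or shares its coupler with a fellow guest. Listeners ignore blanks and messages labeled with another coupler. A guest therefore receives a message exactly when its coupler has a single virtual sender. The simulation is exact and takes $O(\log\log g)$ slots.
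\end{proof}

Since $19.6<5\exp(1+e^{-1})$, Theorem~\ref{thm:main} implies~\eqref{eq:mr} throughout the range $d=\Omega(g)$ considered in~\cite{mr05}.

The sequence of rounds is fixed in advance, so the processors need neither estimate degrees nor detect termination. For $d\ge g$, a message is either one packet with its address or at most $k\le36$ bits. A processor holds at most $k+3$ packets: $k$ as a keeper, and one each as a source, a relay, and a destination.

\section{Conclusion}

For $d=\Omega(g)$, we have shown that $19.6\,d/g+O(\log\log g)$ slots suffice, with high probability, to route a permutation online on $\POPS(d,g)$. The dependence among conflicts is handled once, by counting sequences of failed edges with distinct colors. The rest of the analysis consists of two recurrences and a union bound. The result is asymptotic in $g$, and we have not tried to optimize the size from which it holds.

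\begin{thebibliography}{11}

\bibitem{clmtg}
D.~M. Chiarulli, S.~P. Levitan, R.~G. Melhem, J.~P. Teza, and G.~Gravenstreter, ``Multiprocessor interconnection networks using partitioned optical passive star (POPS) topologies and distributed control,'' in \emph{Proc. First Int. Workshop on Massively Parallel Processing Using Optical Interconnections}, 1994.

\bibitem{mr03}
A.~Mei and R.~Rizzi, ``Routing permutations in partitioned optical passive stars networks,'' \emph{J. Parallel Distrib. Comput.}, vol.~63, 2003; arXiv:cs/0109027.

\bibitem{ds}
A.~Datta and S.~Soundaralakshmi, ``Summation and routing on a partitioned optical passive stars network with large group size,'' \emph{IEEE Trans. Parallel Distrib. Syst.}, vol.~14, 2003.

\bibitem{rd}
S.~Rajasekaran and J.~Davila, ``Packet routing and selection on the POPS network,'' in \emph{Proc. ICPADS}, 2004.

\bibitem{mr05}
A.~Mei and R.~Rizzi, ``On-line permutation routing in partitioned optical passive star networks,'' arXiv:cs/0502093, 2005. Our comments refer to this version.

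\bibitem{vb}
L.~G. Valiant and G.~J. Brebner, ``Universal schemes for parallel communication,'' in \emph{Proc. STOC}, 1981, pp.~263--277.

\bibitem{ps}
A.~Panconesi and A.~Srinivasan, ``Randomized distributed edge coloring via an extension of the Chernoff--Hoeffding bounds,'' \emph{SIAM J. Comput.}, vol.~26, no.~2, pp.~350--368, 1997.

\bibitem{sss}
J.~P. Schmidt, A.~Siegel, and A.~Srinivasan, ``Chernoff--Hoeffding bounds for applications with limited independence,'' \emph{SIAM J. Discrete Math.}, vol.~8, 1995.

\bibitem{mrbook}
M.~Molloy and B.~Reed, \emph{Graph Colouring and the Probabilistic Method}. Springer, 2002.

\bibitem{gjlr}
L.~A. Goldberg, M.~Jerrum, T.~Leighton, and S.~Rao, ``Doubly logarithmic communication algorithms for optical-communication parallel computers,'' \emph{SIAM J. Comput.}, vol.~26, 1997.

\bibitem{gp}
D.~A. Grable and A.~Panconesi, ``Nearly optimal distributed edge colouring in $O(\log\log n)$ rounds,'' \emph{Random Structures Algorithms}, vol.~10, 1997.

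\end{thebibliography}

\end{document}
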